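# A Short Proof that Axis-aligned Rectangles are PAC Learnable with Respect to Product Distributions from Multiple-instance Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Long and Tan's theorem that axis-aligned rectangles in $\mathbf{Q}^d$ can be learned in polynomial time from $n$-instance examples drawn from a product distribution. The algorithm keeps equally many positive and negative examples, gives them weights $2n$ and $-(2n-1)$, and chooses a heaviest interval on each axis. It does not estimate or search for a noise rate, and it calls no other learning algorithm. The only outside result used is the standard tail bound for an empirical distribution function. The sample and time bounds are smaller than those of the original theorem.

**Keywords:** PAC learning, multiple-instance examples, axis-aligned rectangles, maximum-weight intervals

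## 1. Introduction

In the multiple-instance model of Dietterich, Lathrop and Lozano-Perez [5], an example is a list of $n$ instances, and its label says only whether at least one of them belongs to the target concept. In their application the instances are the shapes of a molecule, the label records whether the molecule binds to a site, and the target is an axis-aligned rectangle $R$.

Long and Tan [8] proved that $R$ can be learned in polynomial time in Valiant's PAC model [15] when the instances are independent draws from a product distribution $D$. This paper gives a simpler proof of their theorem.

The idea is to compare the distribution $P$ of an instance from a positive example with the distribution $N$ of an instance from a negative example. At least one of the $n$ instances of a positive example is in $R$, so $P(R)\ge 1/n$. It follows that, after projecting onto any axis, the ratio of $P$ to $N$ is at most $1-1/n$ outside the target interval. Because $D$ is a product distribution, the ratio is at least $1$ inside it. The threshold $1-1/(2n)$ therefore separates inside from outside, *whatever $D$ and $R$ are*. The weights $2n$ and $-(2n-1)$ implement this threshold.

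The earlier proofs work with the noise rate $1-(1-D(R))^{n-1}$, the probability that an example is positive given that its first instance is outside $R$. This rate is unknown and may be close to $1$.

- Long and Tan [8] estimate it, bound the error of the estimate, and pass it to a proper learner for a constrained class of p-concepts. That learner needs a pseudo-dimension bound and a constrained least-squares procedure.
- Auer, Long and Srinivasan [1] use an estimate of the rate to recover the mass of $R$ beyond each axis-parallel threshold. They must then follow the estimation errors through the formula that recovers it.
- Blum and Kalai [3] give a very short reduction to learning with one-sided noise. To deduce the theorem, one still needs a noise-tolerant learner for rectangles. Kearns [7] supplies one through a statistical query algorithm and a simulation of such algorithms under an unknown noise rate. A second reduction in [3] simulates the queries directly by correcting for the noise, and again needs the query algorithm.

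None of these steps occurs below, and the noise rate never enters the argument. The results of [1] and [3] remain stronger: they allow arbitrary $D$ and have better bounds. Simon [14] gives a strategy for one-sided noise that needs no noise rate, but as far as we know it has no implementation for rectangles that is polynomial in $d$.

Several ingredients come from earlier work. From [8] we take the use of first instances, the separate treatment of the axes, and the use of a constant hypothesis when a label is rare. Identity (2) below is the one-sided noise observation of [3], conditioned on the label. Conditioning on the label to neutralize unknown noise appears in Blum and Mitchell [4] and Menon et al. [11], and Natarajan et al. [12] use label-dependent weights against noise. Sabato and Tishby [13] also pass between examples and instances at a cost polynomial in $n$. Kozdoba et al. [9] show, in the large-sample limit, that instance labels can be recovered by thresholding a predictor of example labels. Our contribution is the observation that one threshold, depending only on $n$, works on every axis, with margins that directly bound the multiple-instance error.

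## 2. Definitions and main result

Write $\mathbf{Q}$ for the rationals. Let $\mathrm{BOXES}_d$ be the class of sets $R=I_1\times\cdots\times I_d$, where each $I_k=[a_k,b_k]\subseteq\mathbf{Q}$ has rational endpoints. A distribution $D$ on $\mathbf{Q}^d$ is a *product distribution* if it makes the $d$ coordinates independent.

An *$n$-example* consists of independent draws $\vec u_1,\dots,\vec u_n$ from $D$, called its *instances*, and a label $y$. The example is *positive* ($y=1$) if some instance is in $R$, and *negative* ($y=0$) otherwise. A hypothesis $H\subseteq\mathbf{Q}^d$ predicts $1$ exactly when some instance is in $H$. Its error $\mathrm{er}(H)$ is the probability that this prediction differs from $y$.

An algorithm *$(\epsilon,\delta)$-learns* $\mathrm{BOXES}_d$ with respect to product distributions from $m$ examples if, for every such $R$ and $D$, given $\epsilon$, $\delta$ and $m$ independent examples, it outputs $H$ with $\mathrm{er}(H)<\epsilon$ with probability at least $1-\delta$. As in [8], time is measured on a unit cost RAM. We assume $\epsilon,\delta\le 1/2$, since larger values can be replaced by $1/2$.

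**Theorem 1.** *There is an algorithm $A$ that, for all $\epsilon,\delta\in(0,1/2]$ and all positive integers $d,n$, $(\epsilon,\delta)$-learns $\mathrm{BOXES}_d$ with respect to product distributions from*

$$O\left(\frac{d^2n^4}{\epsilon^3}\log\frac{d}{\delta}\right)$$

*$n$-examples, in time*

$$O\left(\frac{d^3n^5}{\epsilon^3}\log^2\frac{nd}{\epsilon\delta}\right).$$

This implies Theorem 1 of [8], which allows $O\big(\frac{d^2n^6}{\epsilon^{10}}\log\frac{nd}{\epsilon\delta}\big)$ examples and $O\big(\frac{d^5n^{12}}{\epsilon^{20}}\log^2\frac{nd}{\epsilon\delta}\big)$ time.

Section 3 shows that it suffices to find an interval of nearly maximum weight on each axis. Section 4 finds these intervals from a sample.

## 3. Reducing to a weighted interval problem

In this section we fix $R$ and $D$, and assume that both labels have positive probability, that is, $0<D(R)<1$.

### 3.1. Definitions

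Let $P$ and $N$ be the distributions of $\vec u_1$ given $y=1$ and given $y=0$, respectively. By symmetry, the other instances have the same conditional distributions. The union bound therefore gives, for every $E\subseteq\mathbf{Q}^d$,

$$\Pr(\text{some }\vec u_j\in E\mid y=1)\le nP(E),\qquad \Pr(\text{some }\vec u_j\in E\mid y=0)\le nN(E).\tag{1}$$

A subscript $k$ on a distribution denotes its $k$th marginal. Define the *weight* of $S\subseteq\mathbf{Q}$ on axis $k$ by

$$W_k(S)=2n\,P_k(S)-(2n-1)\,N_k(S).$$

### 3.2. Reduction

The first lemma says that weight is gained inside the target interval and lost outside it.

**Lemma 1.** *If $S\cap I_k=\emptyset$, then $W_k(S)\le -N_k(S)$. If $S\subseteq I_k$, then $W_k(S)\ge P_k(S)$.*

**Proof:** Let $T$ be $D$ conditioned on $R$. Suppose we are told which instances of an example lie in $R$. This determines $y$. By independence, $\vec u_1$ is then distributed as $D$ conditioned on $R$ or on its complement, according to where it lies. Hence $N$ is $D$ conditioned on the complement of $R$, and

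$$P=\pi T+(1-\pi)N,\qquad\text{where }\pi=P(R).\tag{2}$$

Taking $E=R$ in (1) gives $\pi\ge 1/n$.

If $S\cap I_k=\emptyset$, then $T_k(S)=0$. So (2) gives $2nP_k(S)\le(2n-2)N_k(S)$, which is the first claim.

If $S\subseteq I_k$, then $T_k(S)=D_k(S)/D_k(I_k)\ge D_k(S)$, because $D$ is a product distribution. Since $D$ is a mixture of $T$ and $N$ with positive coefficients, this forces $T_k(S)\ge N_k(S)$. So (2) gives $P_k(S)\ge N_k(S)$, which is equivalent to the second claim. □

The two margins in Lemma 1 pay for the two kinds of mistake.

**Lemma 2.** *For every rectangle $H=J_1\times\cdots\times J_d$,*

$$\mathrm{er}(H)\le n\sum_{k=1}^d\big(W_k(I_k)-W_k(J_k)\big).$$

**Proof:** A misclassified positive example has an instance in $R\setminus H$, and a misclassified negative example has one in $H\setminus R$. Applying (1), a union bound over the axes, and Lemma 1, in that order,

$$\begin{aligned}
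\mathrm{er}(H)&\le nP(R\setminus H)+nN(H\setminus R)\\
&\le n\sum_k\big(P_k(I_k\setminus J_k)+N_k(J_k\setminus I_k)\big)\\
&\le n\sum_k\big(W_k(I_k\setminus J_k)-W_k(J_k\setminus I_k)\big).
\end{aligned}$$

Since $W_k$ is additive, the $k$th summand equals $W_k(I_k)-W_k(J_k)$. □

## 4. Solving the weighted interval problem

### 4.1. Definitions

Set

$$\eta=\frac{\epsilon}{8dn^2},\qquad s=\left\lceil\frac{2}{\eta^2}\ln\frac{6d}{\delta}\right\rceil,\qquad m=\left\lceil\frac{2s}{\epsilon}\right\rceil.$$

Algorithm $A$ takes $m$ examples and has two steps.

1. If fewer than $s$ examples are positive, it outputs $\emptyset$. If fewer than $s$ are negative, it outputs $\mathbf{Q}^d$.
2. Otherwise it keeps the first instance of each of the first $s$ positive examples, with weight $2n$, and of each of the first $s$ negative examples, with weight $-(2n-1)$. For each $k$, it projects these points onto axis $k$ and finds a closed interval $J_k$ of maximum total weight. It outputs $J_1\times\cdots\times J_d$.

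### 4.2. Learning $\mathrm{BOXES}_d$

We use the Dvoretzky–Kiefer–Wolfowitz inequality, with Massart's constant.¹

**Lemma 3 ([6, 10]).** *Let $\hat F$ be the empirical distribution function of $t$ independent real random variables with a common distribution function $F$, not necessarily continuous. For every $\lambda>0$,*

$$\Pr\Big(\sup_z|\hat F(z)-F(z)|>\lambda\Big)\le 2e^{-2t\lambda^2}.$$

Call a sample of real numbers *accurate* if the frequency of every closed interval is within $\eta$ of its probability. The probability of $[a,b]$ is $F(b)-F(a^-)$. So, by Lemma 3 with $\lambda=\eta/2$, a sample of at least $s$ independent draws is accurate except with probability at most $\delta/(3d)$.

**Proof of Theorem 1:** Suppose the sample of $m$ labels is accurate. Then a label seen fewer than $s\le\epsilon m/2$ times has probability less than $\epsilon/2+\eta<\epsilon$. This probability is the error of the hypothesis output in Step 1. Thus $A$ halts in Step 1 with error at least $\epsilon$ with probability at most $\delta/3$.

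Now condition on any possible sequence of labels for which $A$ reaches Step 2. Both labels then have positive probability, and the kept points are $s$ independent draws from $P$ and $s$ from $N$. Except with probability at most $2\delta/3$, all $2d$ projections of these two samples are accurate. In that case, on each axis $k$, the sample weight of every closed interval $J$, divided by $s$, is within $(4n-1)\eta$ of $W_k(J)$. The sample weight of $J_k$ is at least that of $I_k$, so

$$W_k(I_k)-W_k(J_k)<8n\eta.$$

By Lemma 2, the error is less than $8dn^2\eta=\epsilon$. The total failure probability is therefore at most $\delta$.

To compute $J_k$, sort the $2s$ projected points and merge equal ones, adding their weights. Call the resulting points $z_1<\dots<z_r$, and let $C_j$ be the total weight of the first $j$, with $C_0=0$. Since $C_r=s>0$, a heaviest interval contains a sample point. It can be taken to be $[z_{i+1},z_j]$, where $i<j$ maximize $C_j-C_i$. One pass that remembers the smallest earlier $C_i$ finds this pair; this is the familiar maximum-subarray scan [2]. Including the time to read its input, $A$ runs in time $O(mnd+ds\log s)$. Substituting the values of $m$ and $s$ gives the stated bounds.² □

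## Notes

1. Hoeffding's inequality can replace Lemma 3. Let $K=\lceil4/\eta\rceil$ and $q_j=\min\{z:F(z)\ge j/K\}$ for $0<j<K$. Except with probability at most $4Ke^{-t\eta^2/8}$, all the sets $(-\infty,q_j)$ and $(-\infty,q_j]$ have frequency within $\eta/4$ of their probability. Add the empty set and the whole line to this list. Every lower half-line lies between two listed sets whose probabilities differ by at most $1/K$, so its frequency is correct to within $\eta/2$. The sample is then accurate. Taking $s=\lceil8\eta^{-2}\ln(12dK/\delta)\rceil$ changes only the logarithm in our sample bound, to $\log\frac{nd}{\epsilon\delta}$, which still gives the theorem of [8].

2. The same algorithm and bounds apply if each example first draws its number of instances from an arbitrary fixed distribution on $\{1,\dots,n\}$. Both (1) and (2) follow by conditioning also on that number, and nothing else changes.
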